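\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\cp}{\mathcal P}
\newcommand{\cx}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Minimax Sample Complexity of Offline Reinforcement Learning\\ up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning asks for a good policy from a fixed batch of transitions. With $S$ states, $A$ actions, effective horizon $H$ and single-policy concentrability $C$, the best known guarantees need $\tilde O(SCH^3\epsilon^{-2})$ samples. They miss the known lower bounds by a logarithmic factor in general, and by an unbounded factor as $C\to1$. We close both gaps. For clipped concentrability, we show that distributionally robust planning over Hellinger balls needs $O(SCH^3\epsilon^{-2}\log(S\min\{A,HC\}/\delta))$ samples, with no burn-in cost, where $\delta$ is the failure probability. This is optimal, logarithm included, when $C\ge2$ and $A^H\ge S$. For unclipped concentrability, we prove that for every $C\ge1$ the minimax sample complexity is
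\[
\Theta\Big(C\Big(S\log\min\{A,2+H(C-1)\}+\log\frac1\delta\Big)\Big(\frac{H^3\min\{1,H(C-1)\}}{\epsilon^2}+\frac{H^2}{\epsilon}\Big)\Big).
\]
It is attained by a polynomial-time algorithm that is given the initial distribution but not $C$. In particular, this determines the rate for near-expert data, which Rashidinejad et al.\ left open. The true rate exceeds their lower bound by a factor of up to $H$ in sample size.
\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), new interaction is expensive or unsafe, and the policy has to be computed from logged data. The logs seldom cover every state and action. The usual assumption is therefore that they cover one comparator policy, with a concentrability coefficient $C$, and the learner must do almost as well as that policy.

Two forms of pessimism are known to work in discounted tabular problems. The lower confidence bound (LCB) approach subtracts a penalty from the rewards. With $N$ samples, \citet{li} show that it is $\epsilon$-optimal with probability $1-\delta$ once $N\gtrsim SCH^3\epsilon^{-2}\log(NSH/\delta)$. Distributionally robust optimization (DRO) plans against the worst transition kernel near the empirical one. The main theorem of \citet{wang} shows that DRO has the same leading term up to logarithms, after a burn-in cost of order $H/(SC\mu_{\min}^2)$. Here $\mu_{\min}$ is the smallest positive sampling probability, which can be arbitrarily small.

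Three questions remain. Is the burn-in cost intrinsic to DRO? Which logarithmic factors are real? And what is the rate when the data come almost entirely from the comparator, so that $C$ is close to one? The last question goes back to \citet{rash}, and there the gap between the known bounds is polynomial. We answer all three.

\subsection{Main Contributions}
Our rates involve the three quantities
\begin{equation}\label{eq:params}
\Lambda=\log\frac{S\min\{A,HC\}}{\delta},\qquad
L=S\log\min\{A,2+H(C-1)\}+\log\frac1\delta,\qquad
\tau=\min\{1,H(C-1)\}.
\end{equation}

\textbf{DRO Is Optimal without Burn-in.}
Under the clipped coverage assumption of \citet{wang}, we construct an uncertainty set with sample complexity $O(SCH^3\Lambda/\epsilon^2)$ for all $\epsilon$ (Theorem~\ref{thm:dro}). This removes their burn-in cost, and it removes the factor $\log N$ from both their bound and that of \citet{li}. The robust value is also a valid lower confidence bound on the value of the learned policy. The factor $\Lambda$ is necessary when $C\ge2$ and $A^H\ge S$ (Theorem~\ref{thm:lower}).

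\textbf{The Minimax Rate for Every $C\ge1$.}
Under unclipped coverage, we prove that the minimax sample complexity is
\begin{equation}\label{eq:main}
\Theta\big(CL(\tau H^3\epsilon^{-2}+H^2\epsilon^{-1})\big)
\end{equation}
(Theorems~\ref{thm:lp} and~\ref{thm:lower}). No factor $\log S$ appears, and $\log(1/\delta)$ is added to $S$ rather than multiplied by it. Near-expert data are as hard as data with $C=2$, up to a logarithm, as soon as $C\ge1+1/H$. Below this threshold the leading term shrinks in proportion to $C-1$. The algorithm solves $O(\log N)$ linear programs and adapts to $C$. It uses the initial distribution. Without that knowledge we obtain the same rate up to a logarithmic factor (Proposition~\ref{prop:free}).

\subsection{Related Works}
\textbf{Offline RL under global coverage.}
With equally many samples from every pair, planning in the empirical model is near-optimal \citep{azar,agarwal}. \citet{zc} recently found the sharp complexity $\Theta(SAH^3\epsilon^{-2}\log(SA/\delta))$ for this setting. They use monotonicity to avoid the discretization in the leave-one-out argument of \citet{agarwal}. Our Lemma~\ref{lem:pess} is a one-sided argument in the same spirit, for robust Bellman operators and arbitrary sample counts.

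\textbf{Offline RL under partial coverage.}
The closest works fall into three groups.
\begin{itemize}
\item \textit{LCB approaches.} \citet{rash} proved a lower bound of order $\sqrt{H^3S(C-1)/N}+H^2S/N$ on the sub-optimality. They left the range $1+1/N<C<1.1$ open and conjectured that LCB closes the gap there. \citet{li} introduced the clipped coefficient and obtained the optimal power of $H$; see \citet{survey} for a recent account. \citet{zzc} treat average rewards. All of these upper bounds carry logarithmic factors absent from the lower bounds.
\item \textit{DRO approaches.} \citet{uehara} and \citet{pana} use sets that contain the true kernel, and pay $S^2H^4$ in the tabular case. \citet{wang} observed that a divergence ball of radius $\tilde O(1/N(s,a))$ suffices even though it may miss the true kernel. We keep this idea and change the divergence, the radius and the analysis. The link between such balls and variance penalties is developed by \citet{duchi}.
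\item \textit{Linear programming approaches.} Optimizing over occupancy measures with bounded importance weights appears in \citet{zhan}, \citet{czw} and \citet{ozd}. Our program belongs to this family. What we add is a separate budget for each state, and an analysis that is sharp in $H$, in $C-1$ and in the logarithms.
\end{itemize}

\textbf{Imitation learning.}
For expert data, \citet{raj} established the rate $H^2S/N$ in episodic problems, and \citet{rash} adapted the lower bound to discounting. This is the case $\tau=0$ of \eqref{eq:main}.

\section{Preliminaries}
\subsection{Markov Decision Process (MDP)}
An MDP has a state space $\mcs$ of size $S$, an action space $\mca$ of size $A\ge2$, transition laws $P_{sa}\in\Delta(\mcs)$, deterministic rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ induces a transition matrix $P^\pi$ and a reward vector $r^\pi$. Its value is $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. Distributions are row vectors, and the occupancy from an initial distribution $\rho$ is $d^\pi=H^{-1}\rho(I-\gamma P^\pi)^{-1}$. The symbols $\lesssim,\gtrsim,O,\Omega,\Theta$ hide universal constants only, and $\delta\in(0,1/8]$ throughout.

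\subsection{Robust Markov Decision Process}
Given compact sets $\cp_{sa}\subseteq\Delta(\mcs)$, let $\sigma_{sa}(V)=\min_{q\in\cp_{sa}}qV$. The robust Bellman operator is $(\mathcal TV)(s)=\max_a\{r(s,a)+\gamma\sigma_{sa}(V)\}$. It is a monotone $\gamma$-contraction whose fixed point $V^\star$ is the optimal robust value \citep{iyengar,nilim}. Consequently,
\begin{equation}\label{eq:mono}
\mathcal TV\le V\ \Rightarrow\ V^\star\le V,\qquad \mathcal TV\ge V\ \Rightarrow\ V^\star\ge V.
\end{equation}

\subsection{Offline Reinforcement Learning}
The data are $N$ independent tuples $(s,a,s',r(s,a))$, with $(s,a)$ drawn from an unknown distribution $\mu$ and $s'\sim P_{sa}$. Fix a deterministic comparator $\pi^*$, not necessarily optimal, and let $\gap(\pi)=\rho V^{\pi^*}-\rho V^\pi$.

\begin{definition}[\citealp{rash,li}]
With $0/0=0$, the clipped and unclipped concentrability coefficients are
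\[
C^{\pi^*}=\max_s\frac{\min\{d^{\pi^*}(s),1/S\}}{\mu(s,\pi^*(s))},\qquad
\tilde C^{\pi^*}=\max_s\frac{d^{\pi^*}(s)}{\mu(s,\pi^*(s))}.
\]
\end{definition}
They satisfy $1/S\le C^{\pi^*}\le\tilde C^{\pi^*}$ and $\tilde C^{\pi^*}\ge1$.

A learner maps the data to a stationary policy. It may be randomized, and it may know $\rho,r,\gamma,\delta$ and $C$. The minimax risk $\mathfrak R(C)$ is the infimum of all $\epsilon$ for which some learner has $\PP(\gap>\epsilon)\le\delta$ on every instance with $C^{\pi^*}\le C$. Define $\tilde{\mathfrak R}(C)$ in the same way from $\tilde C^{\pi^*}\le C$.

\section{Offline RL via Robust and Constrained Planning}
Let $N(s,a)$ be the number of samples of $(s,a)$, and call the pair \emph{observed} if $N(s,a)>0$. For an observed pair, $\hat P_{sa}$ is the empirical next-state law and $\hat r(s,a)=r(s,a)$. For other pairs, $\hat r(s,a)=0$. Let $\pi_0(s)$ be the first action maximizing $N(s,\cdot)$, and let
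\[
m=N-\sum_sN(s,\pi_0(s))
\]
be the number of samples that disagree with this majority vote.

\subsection{Count-Adaptive Hellinger Radius}\label{sec:dro}
The ball $\{q:\chi^2(q\|\hat P_{sa})\le R\}$ of \citet{wang} contains only laws supported on the observed successors. A pair seen once is thus treated as if its transition were known. A Hellinger ball can move mass to unseen successors. For observed pairs we take
\begin{equation}\label{eq:ball}
\hat\cp_{sa}=\Big\{q\in\Delta(\mcs):1-\sum_{s'}\sqrt{q(s')\hat P_{sa}(s')}\le R_{sa}\Big\},\quad
R_{sa}=\frac{48\ell_{sa}}{N(s,a)},\quad
\ell_{sa}=\log\Big(\frac{16}{\delta}\min\Big\{SA,\frac N{N(s,a)}\Big\}\Big).
\end{equation}
For other pairs, $\hat\cp_{sa}=\Delta(\mcs)$. Let $\hat V$ be the optimal robust value for the rewards $\hat r$ and these sets, and let $\pi_r$ be a deterministic greedy policy. Neither depends on $\rho$ or $C$.

\begin{theorem}\label{thm:dro}
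Suppose $C^{\pi^*}\le C$. For every $N\ge1$, with probability at least $1-\delta$,
\[
\hat V\le V^{\pi_r}\qquad\text{and}\qquad
\gap(\pi_r)\le\rho V^{\pi^*}-\rho\hat V\lesssim\sqrt{\frac{SCH^3\Lambda}{N}}.
\]
\end{theorem}

\begin{remark}
Robust value iteration computes $\hat V$ by solving one convex problem per pair and iteration. Exact convergence is not needed. The proof gives $\sigma_{sa}(\hat V)\le P_{sa}\hat V$ at all pairs, so any policy that is greedy for $\hat V$ up to $\eta$ has value at least $\hat V-H\eta$.
\end{remark}

\subsection{Occupancy-Based Constraints}\label{sec:lp}
Theorem~\ref{thm:dro} protects every pair separately, which costs $\log(S/\delta)$ at each state. Under unclipped coverage it is enough to control the total error along the policy. We do so by planning in the empirical model while limiting how heavily the policy relies on each sample. For $\kappa>0$ let
\[
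\cx_\kappa=\Big\{x\ge0\text{ supported on observed pairs}:\ \sum_{a:N(s,a)>0}\frac{x(s,a)}{N(s,a)}\le\kappa\ \text{ for all }s\Big\},
\]
and consider the linear program
\begin{equation}\label{eq:lp}
\max_{x\in\cx_\kappa}\ \sum_{s,a}x(s,a)\hat r(s,a)\quad\text{subject to}\quad
\sum_ax(s,a)\le\rho(s)+\gamma\sum_{s',a'}x(s',a')\hat P_{s'a'}(s)\ \text{ for all }s.
\end{equation}
The flow constraint is an inequality, so the planner may discard mass that the data cannot support. Algorithm~\ref{alg} chooses $\kappa$ from the data. It keeps the smallest budget unless a larger one is certifiably better.

\begin{algorithm}[h]
\caption{Occupancy-Constrained Planning}\label{alg}
\textbf{Input}: the data, $\rho,\gamma,\delta$
\begin{algorithmic}[1]
\FOR{$j=0,\dots,\lceil\log_2N\rceil$}
\STATE Solve \eqref{eq:lp} with $\kappa=\kappa_j=2^{j+3}H/N$, obtaining a solution $x_j$ of value $\hat J_j$
\STATE $\Gamma_j\leftarrow2100H\sqrt{\kappa_jL_{\kappa_j}}$, where $L_\kappa=S\log\min\{eA,e+\kappa m\}+\log(4/\delta)$
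\ENDFOR
\STATE Give index $0$ the score $\hat J_0+\Gamma_0$, and each $j\ge1$ the score $\hat J_j-\Gamma_j$
\STATE Let $\hat\jmath$ have the largest score
\end{algorithmic}
\textbf{Output}: $\hat\pi(a|s)\propto x_{\hat\jmath}(s,a)$, chosen arbitrarily where $x_{\hat\jmath}(s,\cdot)=0$
\end{algorithm}

\begin{theorem}\label{thm:lp}
Suppose $\tilde C^{\pi^*}\le C$. For every $N\ge1$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\gap(\hat\pi)\lesssim\sqrt{\frac{\tau CH^3L}{N}}+\frac{CH^2L}{N}.
\]
\end{theorem}

The factor $\tau$ comes from a cancellation. The budget forces the learned policy to agree with $\pi^*$ on all but roughly a fraction $\tau$ of trajectories. The proof estimates the difference of the two values directly, and the error on the shared trajectories cancels.

If $\rho$ is unknown and $C\ge2$, Theorem~\ref{thm:dro} gives this rate up to a logarithmic factor. For $C\le2$, the same holds after a small change to the robust MDP.

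\begin{proposition}\label{prop:free}
Let $L'=S\log(SA/\delta)$. If $m\le N/H$, subtract $2H\min\{1/2,\sqrt{L'/m}\}$ from $\hat r(s,a)$ for every $a\ne\pi_0(s)$, where $L'/0=\infty$. Let $\pi_r$ be the resulting greedy robust policy for the sets \eqref{eq:ball}. If $\tilde C^{\pi^*}\le C\le2$, then with probability at least $1-\delta$,
\[
\gap(\pi_r)\lesssim\sqrt{\tau H^3L'/N}+H^2L'/N.
\]
\end{proposition}

\subsection{Minimax Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] If $S\ge3$ and $C\ge1$, then $\tilde{\mathfrak R}(C)\gtrsim\min\big\{H,\sqrt{\tau CH^3L/N}+CH^2L/N\big\}$.
\item[(b)] If $S\ge7$, $C\ge2$ and $A^H\ge S$, then $\mathfrak R(C)\gtrsim\min\big\{H,\sqrt{SCH^3\Lambda/N}\big\}$.
\end{enumerate}
Both bounds hold even if $\pi^*$ is required to be optimal.
\end{theorem}

Since $\gap\le H$ always, these match Theorems~\ref{thm:lp} and~\ref{thm:dro}. Solving for $N$ gives the sample complexities \eqref{eq:main} and $\Theta(SCH^3\Lambda/\epsilon^2)$ for all $\epsilon\le cH$, where $c>0$ is universal.

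\subsection{Further Comparison with LCB Approaches}
Table~\ref{tab} collects the bounds. For $C\ge2$ our gain over \citet{li} is logarithmic, and by Theorem~\ref{thm:lower} no further gain is possible in the ranges it covers. Near $C=1$ the gain is polynomial. For example, take $C=1+H^{-2}$, $\epsilon\le1$ and constant $\delta$. Then the complexity is $\Theta(SH^2/\epsilon^2)$, against their $\tilde O(SH^3/\epsilon^2)$.

On the other side, suppose $N\ge H^2S$ and $S/N\le C-1\le1/H$. At constant $\delta$ the minimax risk is of order $H^2\sqrt{S(C-1)/N}$. This is $\sqrt H$ times the lower bound of \citet{rash}, so no algorithm attains their bound, LCB included. We do not decide whether LCB attains the corrected rate.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
&Type&Coverage&Sample complexity\\\hline
\citet{wang}&DRO&clipped&$\tilde O\big(SCH^3\epsilon^{-2}+H/(SC\mu_{\min}^2)\big)$\\
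\citet{li}&LCB&clipped&$O\big(SCH^3\epsilon^{-2}\log(NSH/\delta)\big)$\\
\citet{li}&lower bound&clipped&$\Omega(SCH^3\epsilon^{-2})$\\
Theorems~\ref{thm:dro}, \ref{thm:lower}(b)&DRO, lower bound&clipped&$\Theta(SCH^3\epsilon^{-2}\Lambda)$\\\hline
\citet{rash}&lower bound&unclipped&$\Omega\big(S(C-1)H^3\epsilon^{-2}+SH^2\epsilon^{-1}\big)$\\
Theorems~\ref{thm:lp}, \ref{thm:lower}(a)&LP, lower bound&unclipped&$\Theta\big(CL(\tau H^3\epsilon^{-2}+H^2\epsilon^{-1})\big)$\\\hline
\end{tabular}
\caption{Known and new bounds, with $\Lambda,L,\tau$ as in \eqref{eq:params}.}\label{tab}
\end{table}

\section{Conclusion}
We determined the minimax sample complexity of discounted tabular offline RL up to universal constants. The result covers every value of the unclipped coefficient, and it covers the clipped coefficient when $C\ge2$ and $A^H\ge S$. In the clipped case, DRO attains the optimum at every sample size. Our constants are not optimized, and we make no empirical claims. It remains open whether the logarithmic factors of Theorem~\ref{thm:lp} can be attained without knowing $\rho$, and what the exact clipped rate is outside the stated range.

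\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2020)]{agarwal} A.~Agarwal, S.~Kakade, L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Azar et al.(2013)]{azar} M.~G. Azar, R.~Munos, H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem[Chen et al.(2022)]{czw} F.~Chen, J.~Zhang, Z.~Wen. A near-optimal primal-dual method for off-policy learning in CMDP. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2026)]{survey} Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
\bibitem[Duchi and Namkoong(2019)]{duchi} J.~Duchi, H.~Namkoong. Variance-based regularization with convex objectives. \emph{JMLR}, 2019.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 2005.
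\bibitem[Li et al.(2024)]{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi, Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 2024. arXiv:2204.05275.
\bibitem[Liang et al.(2015)]{liang} T.~Liang, A.~Rakhlin, K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Nilim and El Ghaoui(2005)]{nilim} A.~Nilim, L.~El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 2005.
\bibitem[Ozdaglar et al.(2023)]{ozd} A.~Ozdaglar, S.~Pattathil, J.~Zhang, K.~Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
\bibitem[Panaganti et al.(2023)]{pana} K.~Panaganti, Z.~Xu, D.~Kalathil, M.~Ghavamzadeh. Bridging distributionally robust learning and offline RL: An approach to mitigate distribution shift and partial data coverage. arXiv:2310.18434, 2023.
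\bibitem[Rajaraman et al.(2020)]{raj} N.~Rajaraman, L.~F. Yang, J.~Jiao, K.~Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Rashidinejad et al.(2021)]{rash} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021. arXiv:2103.12021.
\bibitem[Tsybakov(2009)]{tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Uehara and Sun(2022)]{uehara} M.~Uehara, W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022.
\bibitem[Wang et al.(2024)]{wang} Y.~Wang, J.~Xiong, S.~Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. \emph{TMLR}, 2024. arXiv:2305.13289.
\bibitem[Zhan et al.(2022)]{zhan} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
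\bibitem[Zurek and Chen(2026)]{zc} M.~Zurek, Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\bibitem[Zurek et al.(2025)]{zzc} M.~Zurek, G.~Zamir, Y.~Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.
\end{thebibliography}

\appendix
\section{Notations}
The letter $i$ denotes a state-action pair. We write $n_i=N(i)$, $v_i(f)=\var_{P_i}(f)$ and $E_i(f)=(\hat P_i-P_i)f$. A state $s$ used as a subscript of $n,\mu,P,r,R,\ell,\sigma$ or $w$ stands for the pair $(s,\pi^*(s))$. Put $d=d^{\pi^*}$. For $T\subseteq\mcs$, the symbols $n(T),\mu(T),d(T)$ denote the sums of $n_s,\mu_s,d_s$ over $T$. Define
\[
B=\{s:n_s\le N\mu_s/2\},\qquad m^*=N-n(\mcs)\ge m.
\]
Note that $n_s>0$ outside $B$. Scalar functions act on vectors entrywise.

In Appendices~\ref{app:dro} and~\ref{app:lp}, concentration of next states is applied conditionally on the counts $(n_i)$. Given the counts, the next states are independent, with law $P_i$ at pair $i$. We often use $e^x\le1+x+x^2$ for $|x|\le1$.

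\section{Proofs of Section~\ref{sec:dro}}\label{app:dro}
\subsection{A Single Hellinger Ball}
\begin{lemma}\label{lem:row}
Let $\hat p$ be the empirical law of $n$ independent draws from $p$. Let $\sigma(f)$ be the minimum of $qf$ over all $q\in\Delta(\mcs)$ with $1-\sum\sqrt{q\hat p}\le R$, where $R>0$. Fix $f\in\mathbb R^\mcs$.
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-nR/48}$, $\sigma(f)\le pf$.
\item[(b)] If $f\in[0,1]^\mcs$ and $t\in(0,1]$, then with probability at least $1-e^{-nR/48}$, $\sigma(f)\ge pf-2t\var_p(f)-5R/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=f-pf$.

(a) Let $s_0$ minimize $Y$, and put $b=-Y(s_0)\ge0$. If $b=0$, then $\hat pf=pf$ almost surely and we are done. Otherwise put $\beta=R/3$. Let $\lambda$ be the largest number in $(0,1/b]$ for which $\psi=\min\{\lambda Y,1\}$ satisfies $p\psi^2\le\beta$. By continuity, $\lambda b=1$ or $p\psi^2=\beta$. Also $|\psi|\le1$ and $p\psi\le0$.

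Let $\xi=\psi-\psi^2$, so that $|\xi|\le2|\psi|$. Then $pe^{\xi/8}\le1-p\psi^2/16$ and $pe^{\psi^2}\le1+(e-1)\beta$. Markov's inequality gives
\[
\PP(\hat p\xi>\beta\lambda b)\le e^{-n\beta\lambda b/8-np\psi^2/16}\le e^{-n\beta/16},\qquad
\PP(\hat p\psi^2>2\beta)\le e^{-(3-e)n\beta}\le e^{-n\beta/16}.
\]
Suppose neither event occurs. Define $q(s)=[\hat p(s)(1-\psi(s))+\beta\one\{s=s_0\}]/Z$, where $Z$ normalizes. Since $(1-\psi)\lambda Y=\xi$, we have $\lambda Z\,qY=\hat p\xi-\beta\lambda b\le0$. Hence $qf\le pf$.

It remains to check that $q$ lies in the ball. Put $\alpha=Z^{-1/2}\hat p\sqrt{1-\psi}$, so that $0\le\alpha\le\sum\sqrt{q\hat p}\le1$. Then
\[
1-\alpha\le1-\alpha^2\le1-2\alpha\sqrt Z+Z=\hat p\big(1-\sqrt{1-\psi}\big)^2+\beta\le\hat p\psi^2+\beta\le R.
\]

(b) For $q$ in the ball, $h=\sqrt q-\sqrt{\hat p}$ satisfies $\|h\|_2^2\le2R$ and $q-\hat p=2h\sqrt{\hat p}+h^2$. By Cauchy--Schwarz,
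\[
|(q-\hat p)Y|\le2\sqrt{2R\,\hat pY^2}+2R\le t\,\hat pY^2+4R/t.
\]
Thus $\sigma(f)\ge pf-\hat p\xi-4R/t$, now with $\xi=tY^2-Y$. Write $v=\var_p(f)$. Since $|\xi|\le2|Y|$, we have $pe^{t\xi/4}\le1+t^2v/2$. Therefore $\PP(\hat p\xi>2tv+R/t)\le e^{-nR/4}$.
\end{proof}

\subsection{Upper and Lower Bounds on the Robust Value}
To cover Proposition~\ref{prop:free} as well, we allow rewards $\hat r-w$. Here $w\ge0$ depends only on the counts, and $w(s,\pi_0(s))=0$. Let $\hat{\mathcal T}$, $\hat V$ and $\pi_r$ be the corresponding operator, fixed point and greedy policy. By \eqref{eq:ball},
\begin{equation}\label{eq:budget}
\sum_{i\text{ observed}}e^{-\ell_i}\le\frac\delta{16}\sum_i\Big(\frac1{SA}+\frac{n_i}N\Big)\le\frac\delta8.
\end{equation}

\begin{lemma}\label{lem:pess}
With probability at least $1-\delta/4$, we have $\sigma_i(\hat V)\le P_i\hat V$ for all $i$, and $V^{\pi_r}\ge\hat V+w^{\pi_r}$.
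\end{lemma}
\begin{proof}
The first claim is trivial for unobserved pairs. For an observed pair $i$, replace $\hat\cp_i$ by $\{P_i\}$, and call the resulting operator and fixed point $\mathcal T^{(i)}$ and $V^{(i)}$. Given the counts, $V^{(i)}$ is independent of $\hat P_i$. By Lemma~\ref{lem:row}(a) and \eqref{eq:budget}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:hybrid}
\sigma_i(V^{(i)})\le P_iV^{(i)}\qquad\text{for all observed }i.
\end{equation}
Then $\hat{\mathcal T}V^{(i)}\le V^{(i)}$, so $\hat V\le V^{(i)}$ by \eqref{eq:mono}. Suppose $\sigma_i(\hat V)>P_i\hat V$. Then $\mathcal T^{(i)}\hat V\le\hat V$, so $V^{(i)}\le\hat V$. Hence $V^{(i)}=\hat V$, which contradicts \eqref{eq:hybrid}.

It follows that $\hat V\le r^{\pi_r}-w^{\pi_r}+\gamma P^{\pi_r}\hat V$. Therefore $V^{\pi_r}-\hat V\ge(I-\gamma P^{\pi_r})^{-1}w^{\pi_r}\ge w^{\pi_r}$.
\end{proof}

\begin{lemma}\label{lem:sub}
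Let $\theta\in(0,1/2]$ depend only on the counts. Put $b_s=\min\{1,40R_s/\theta,12\sqrt{R_s}\}$, with $b_s=1$ if $n_s=0$. With probability at least $1-\delta/8$,
\[
V^{\pi^*}-\hat V\le2H\theta\one+(I-\gamma P^{\pi^*})^{-1}(Hb+2w^{\pi^*}).
\]
\end{lemma}
\begin{proof}
Let $\phi(z)=(z+\theta z^2)/(1+2\theta)$. On $[0,1]$ it is convex, with $\phi(0)=0$, $1/2\le\phi'\le1$ and $\phi(z)\ge z-2\theta$. Let $W\in[0,1]^\mcs$ be the unique solution of
\[
W_s=\max\{0,\ r_s/H+\gamma P_sW-b_s-2w_s/H\},
\]
and let $U=\phi(W)$. Both depend on the data only through the counts. The curvature of $\phi$ gives
\[
P_sU=\phi(P_sW)+\frac{\theta}{1+2\theta}v_s(W)\ge\phi(P_sW)+\frac\theta2v_s(U).
\]
At each state with $b_s<1$, apply Lemma~\ref{lem:row}(b) to $U$. Take $t=\theta/4$ if $b_s=40R_s/\theta$. Otherwise take $t=\sqrt{R_s}$ and use $v_s(U)\le1/4$. By \eqref{eq:budget}, with probability at least $1-\delta/8$ all these states satisfy $\sigma_s(U)\ge\phi(P_sW)-b_s/2$.

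If $W_s>0$, then $b_s<1$ and $\hat r_s=r_s$. Using $\gamma\phi(z)\ge\phi(\gamma z)$ and then the two bounds on $\phi'$,
\[
\frac{\hat{\mathcal T}(HU)(s)}H\ge\frac{r_s-w_s}H+\phi(\gamma P_sW)-\frac{b_s}2
\ge\phi\Big(\frac{r_s}H+\gamma P_sW\Big)-\frac12\Big(b_s+\frac{2w_s}H\Big)\ge\phi(W_s).
\]
If $W_s=0$, the action $\pi_0(s)$ shows that $\hat{\mathcal T}(HU)(s)\ge0=HU_s$. By \eqref{eq:mono}, $\hat V\ge HU\ge HW-2H\theta\one$. Finally, the definition of $W$ gives $HW\ge V^{\pi^*}-(I-\gamma P^{\pi^*})^{-1}(Hb+2w^{\pi^*})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dro}}
Let $u=HSC\Lambda/N$, and note that $\Lambda\ge\log16$. With $w=0$, Lemma~\ref{lem:pess} gives $\hat V\le V^{\pi_r}$. Since $\hat V\ge0$, the remaining claim is trivial unless $u\le1/4$. Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:db}
\rho V^{\pi^*}-\rho\hat V\le H\Big(2\theta+H\sum_sd_sb_s\Big).
\end{equation}
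Clipped coverage implies $d_s\le C\mu_s(1+Sd_s)$. We split the sum into three parts.

\emph{States in $B$.} Apply Lemma~\ref{lem:counts}(a) with $\omega_s=(1+Sd_s)/(2S)$ and $\delta'=\delta/4$. It gives $Hd(B)\le16HSC\log(8/\delta)/N\lesssim u$.

\emph{States outside $B$ with $d_s\ge1/(HS)$.} Here $N/n_s\le2HSC$, so $\ell_s\le3\Lambda$. Every state outside $B$ satisfies $d_s/n_s\le2C(1+Sd_s)/N$, and hence
\begin{equation}\label{eq:dn}
\sum_{s\notin B}d_s/n_s\le4SC/N.
\end{equation}
Since $b_s\le40R_s/\theta$, these states contribute $O(u/\theta)$ to $H\sum_sd_sb_s$.

\emph{States outside $B$ with $d_s=z/(HS)$ and $0<z<1$.} Here $N/n_s\le2HSC/z$, so $z\ell_s\le z(3\Lambda+\log(1/z))\le4\Lambda$. Therefore
\[
Hd_s\sqrt{R_s}\le S^{-1}\sqrt{96HSCz\ell_s/N}\le S^{-1}\sqrt{384u}.
\]
These states contribute $O(\sqrt u)$.

With $\theta=\sqrt u$, the right side of \eqref{eq:db} is $O(H\sqrt u)$. The total failure probability is at most $5\delta/8$.\qed

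\subsection{Proof of Proposition~\ref{prop:free}}
Let $u'=HCL'/N$ and $p=HCm/N$. We may assume $u'\le1$. In addition to the events above, use Lemma~\ref{lem:counts}(b,c) with $\delta'=\delta/8$. Part (c) gives $p\le2H(C-1)+2u'$.

If $m>N/H$, then $p>1$ and so $\tau+u'\ge1/2$. Also $w=0$, so the previous proof gives $\gap(\pi_r)\lesssim H\sqrt{u'}\lesssim H\sqrt{(\tau+u')u'}$, as required.

Now let $m\le N/H$. Then $p\le2$, and so $p\le2(\tau+u')$. The penalty is $w(s,a)=2H\theta\one\{a\ne\pi_0(s)\}$ with $\theta=\min\{1/2,\sqrt{u'/p}\}$. Let
\[
D=\{s:\pi_r(s)\ne\pi^*(s)\},\qquad D_0=\{s:\pi_0(s)\ne\pi^*(s)\}.
\]
Run $\pi^*$ from $\rho$, let $\zeta$ be the first time in $D$, and set $\nu(s)=\EE[\gamma^\zeta\one\{\zeta<\infty,S_\zeta=s\}]$. The Markov property gives
\[
\gap(\pi_r)=\nu(V^{\pi^*}-V^{\pi_r}),\qquad \nu\le\nu(I-\gamma P^{\pi^*})^{-1}\le Hd.
\]
On $D\setminus D_0$ we have $w^{\pi_r}=2H\theta$. There the surplus in Lemma~\ref{lem:pess} cancels the first term in Lemma~\ref{lem:sub}. Hence
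\[
\gap(\pi_r)/H\le6\theta Hd(D_0)+H\sum_sd_sb_s.
\]
Since $n(D_0)\le m$, Lemma~\ref{lem:counts}(b) gives $Hd(D_0)\le HC\mu(D_0)\lesssim p+u'$. The bound on $d(B)$, together with \eqref{eq:dn} and $\ell_s\le2\log(SA/\delta)$, gives $H\sum_sd_sb_s\lesssim u'/\theta$. So $\gap(\pi_r)/H\lesssim\sqrt{pu'}+u'\lesssim\sqrt{\tau u'}+u'$.\qed

\section{Proofs of Section~\ref{sec:lp}}\label{app:lp}
Put $\iota=\log(4/\delta)$ and
\[
\Psi_\kappa(\theta)=\kappa L_\kappa/\theta+\theta\min\{1,\kappa m\}.
\]
Sums over $i$ range over observed pairs.

\subsection{A Uniform Deviation Bound}
\begin{lemma}\label{lem:unif}
With probability at least $1-\delta/2$, the following holds for all $\kappa>0$, $\theta\in(0,1]$, $x\in\cx_\kappa$ and $f\in[-1,1]^\mcs$:
\[
\sum_ix_i\big(|E_i(f)|-\theta v_i(f)\big)_+\le127\,\Psi_\kappa(\theta).
\]
\end{lemma}
\begin{proof}
Let $\alpha_i=\log\min\{eA,e+m/(Sn_i)\}\ge1$. The majority pairs contribute at most $S/e$ to $\sum_ie^{-\alpha_i}$. Each other observed pair contributes at most $1/(eA)+Sn_i/m$, and the counts of these pairs sum to $m$. So $\sum_ie^{-\alpha_i}\le2S$.

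Apply Lemma~\ref{lem:offset} twice: with $t_i=1$, evaluated at $\theta f$, and with $t_i=n_i^{-1/2}$, evaluated at $f$. With probability at least $1-\delta/2$, for all $\theta$ and $f$, the numbers
\[
Z_i=\big(\theta n_i|E_i(f)|-\theta^2n_iv_i(f)-7\alpha_i\big)_++\big(\sqrt{n_i}|E_i(f)|-v_i(f)-7\alpha_i\big)_+
\]
have sum at most $28(4S+\iota)$.

Let $\lambda=\log\min\{eA,e+m\theta^2/S\}\ge1$. We claim that
\begin{equation}\label{eq:rowbound}
\theta n_i\big(|E_i(f)|-\theta v_i(f)\big)_+\le15\lambda+Z_i.
\end{equation}
Put $z=\theta\sqrt{n_i}$. If $z\ge1$, then $\alpha_i\le\lambda$, and the first term of $Z_i$ gives the claim. If $z<1$, then $z\alpha_i\le z(\lambda+2\log(1/z))\le2\lambda$. The second term of $Z_i$ then gives $\theta n_i|E_i(f)|\le z(1+7\alpha_i+Z_i)\le15\lambda+Z_i$.

For $x\in\cx_\kappa$ we have $x_i/n_i\le\kappa$ and $\sum_ix_i/n_i\le\kappa S$. Multiply \eqref{eq:rowbound} by $x_i/(\theta n_i)$ and sum. This bounds the left side of the lemma by $127\kappa(S\lambda+\iota)/\theta$. Finally,
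\[
e+\frac{m\theta^2}S\le(e+\kappa m)\Big(1+\frac{\theta^2\min\{1,\kappa m\}}{\kappa S}\Big),
\]
so $S\lambda+\iota\le L_\kappa+\theta^2\min\{1,\kappa m\}/\kappa$.
\end{proof}

\subsection{Policy Evaluation with Relative Error}
A \emph{partial policy} has weights $\pi(a|s)\ge0$, supported on observed pairs, with $\sum_a\pi(a|s)\le1$. With the remaining probability the process stops and earns nothing more. For $M\in\{P,\hat P\}$, its state occupancy is $y_M^\pi=\rho(I-\gamma M^\pi)^{-1}$ and its value is $J_M(\pi)=y^\pi_Mr^\pi$. Both are monotone in the weights $\pi(a|s)$.

The feasible points of \eqref{eq:lp} are exactly the empirical occupancies $x(s,a)=y^\pi_{\hat P}(s)\pi(a|s)$ that lie in $\cx_\kappa$. Indeed, given a feasible $x$, let $y(s)$ be the right side of the flow constraint and take $\pi(a|s)=x(s,a)/y(s)$. Then $y=\rho+\gamma y\hat P^\pi$. The converse is immediate, and the objective equals $J_{\hat P}(\pi)$.

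We also need one bit of memory. A \emph{controller} in state $s$ and mode $j\in\{0,1\}$ plays an observed action $a$ and enters mode $k$ with probability $\pi(a,k|s,j)$. It stops with the remaining probability. Define
\begin{gather*}
K_M\big((s,j),(s',k)\big)=\sum_a\pi(a,k|s,j)M_{sa}(s'),\\
y_M=\nu(I-\gamma K_M)^{-1},\qquad x_M(s,a)=\sum_{j,k}y_M(s,j)\pi(a,k|s,j),
\end{gather*}
where $\nu$ is $\rho$ placed in mode $0$. A partial policy is a controller that stays in mode $0$.

\begin{lemma}\label{lem:eval}
On the event of Lemma~\ref{lem:unif}, the following holds for both orderings $(M,M')$ of $(P,\hat P)$. Take any controller with $x_M\in\cx_\kappa$, any $g\ge0$ with $(I-\gamma K_{M'})^{-1}g\le\one$, and any $\theta\in(0,1/2]$. Then
\[
|y_{M'}g-y_Mg|\le2\theta\,y_Mg+1016\,\Psi_\kappa(\theta).
\]
\end{lemma}
\begin{proof}
Fix a sign $\varsigma=\pm1$ and let $\phi(z)=\varsigma z+\theta z^2$. It is convex and $2$-Lipschitz on $[0,1]$, with $\phi(0)=0$. For $f\in[0,1]^\mcs$ put $D_i(f)=(\phi(M'_if)-M_i\phi(f))_+$ and $\tilde f=\phi(f)/2\in[-1,1]^\mcs$. Since $P_i\phi(f)=\phi(P_if)+\theta v_i(f)$ and $v_i(\tilde f)\le v_i(f)$,
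\[
\phi(\hat P_if)-P_i\phi(f)\le2|E_i(f)|-\theta v_i(f),\qquad
\phi(P_if)-\hat P_i\phi(f)\le2|E_i(\tilde f)|-\theta v_i(\tilde f).
\]
For either ordering, Lemma~\ref{lem:unif} at $\theta/2$ therefore gives $\sum_ix_M(i)D_i(f)\le254\Psi_\kappa(\theta/2)\le508\Psi_\kappa(\theta)$.

Let $U=(I-\gamma K_{M'})^{-1}g$ and $U_k=U(\cdot,k)$, so that $U-g=\gamma K_{M'}U$. Jensen's inequality and $\phi(0)=0$ give
\[
\phi(U-g)(s,j)\le\gamma\sum_{a,k}\pi(a,k|s,j)\phi(M'_{sa}U_k)\le\gamma K_M\phi(U)(s,j)+\sum_{a,k}\pi(a,k|s,j)D_{sa}(U_k).
\]
Since $\nu=y_M(I-\gamma K_M)$, it follows that
\[
\varsigma\,y_{M'}g=\varsigma\,\nu U\le\nu\phi(U)=y_M\big[\phi(U)-\gamma K_M\phi(U)\big]\le y_M\big[\phi(U)-\phi(U-g)\big]+1016\Psi_\kappa(\theta).
\]
Finally, $\phi(U)-\phi(U-g)=\varsigma g+\theta g(2U-g)\le\varsigma g+2\theta g$. Taking both signs proves the lemma.
\end{proof}

\subsection{The Linear Program with a Fixed Budget}
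From now on we work on the event of Lemma~\ref{lem:unif} and on those of Lemma~\ref{lem:counts}(b,c) with $\delta'=\delta/4$. Together they have probability at least $1-\delta$. The empirical occupancy of $\pi^*$ need not be feasible, so we first truncate it.

\begin{lemma}\label{lem:trunc}
Let $\kappa\ge4HC/N$ and $\theta\in(0,1/2]$. There is a partial policy $\pi'$, playing only the actions of $\pi^*$, whose empirical occupancy is feasible for \eqref{eq:lp}. Its stopping probabilities $g'_s=1-\pi'(\pi^*(s)|s)$ and its value satisfy
\[
q:=y^{\pi'}_{\hat P}g'\lesssim\Psi_\kappa(\theta),\qquad \rho V^{\pi^*}-J_P(\pi')\lesssim H\Psi_\kappa(\theta).
\]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_\kappa(\theta)$. Let $\pi^\circ$ follow $\pi^*$ outside $B$ and stop on $B$. Its true state occupancy satisfies $y^\circ_s\le Hd_s\le HC\mu_s$. Lemma~\ref{lem:counts}(b) gives
\[
y^\circ(B)\le8HC(S+\iota)/N\le2\kappa L_\kappa\le\Psi.
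\]
Put $\bar x_s=2y^\circ_s\one\{s\notin B\}$. The definition of $B$ gives $\bar x_s\le\kappa n_s$.

The map $x\mapsto\min\{\bar x,\rho+\gamma x\hat P^{\pi^\circ}\}$ is an $\ell_1$-contraction on $\mathbb R_+^\mcs$. Let $x'$ be its fixed point, and put $y'=\rho+\gamma x'\hat P^{\pi^\circ}$. Let $\pi'$ play $\pi^*(s)$ with probability $x'_s/y'_s$, where $0/0=0$. Then $y^{\pi'}_{\hat P}=y'$, the empirical occupancy $x'$ is feasible, and $q=\sum_s(y'_s-x'_s)$.

Let $T=\{s:x'_s=\bar x_s\}$. It contains $B$ and the support of $y'-x'$. Let $h\in[0,1]^\mcs$ solve $h=1$ on $T$ and $h=\gamma\hat P^{\pi^\circ}h$ outside $T$. Then $g=h-\gamma\hat P^{\pi^\circ}h$ lies in $[0,1]^\mcs$ and vanishes outside $T$. Hence
\[
q=(y'-x')h=\rho h-x'g=\rho h-\bar xg.
\]
Apply Lemma~\ref{lem:eval} to $\pi^\circ$ and $g$, with $M=P$. It gives $\rho h\le2y^\circ g+1016\Psi$. Therefore $q\le2y^\circ(B)+1016\Psi\le1018\Psi$.

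Next, $g'\le(I-\gamma P^{\pi'})\one$, so Lemma~\ref{lem:eval} applies to $\pi'$ and $g'$, with $M=\hat P$. It gives $y_P^{\pi'}g'\le2q+1016\Psi$. Each stop loses at most $H$ relative to $\pi^*$, so $\rho V^{\pi^*}-J_P(\pi')\le Hy_P^{\pi'}g'\lesssim H\Psi$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\kappa\ge4HC/N$, and let $\pi$ be the partial policy of an optimal solution $x$ of \eqref{eq:lp}. With $\tau^*=\min\{1,\kappa m^*\}$,
\[
\rho V^{\pi^*}-J_P(\pi)\lesssim H\big(\sqrt{\tau^*\kappa L_\kappa}+\kappa L_\kappa\big).
\]
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1/2]$, write $\Psi=\Psi_\kappa(\theta)$, and take $\pi',g',q$ from Lemma~\ref{lem:trunc}. Let $\pi^c=\min\{\pi,\pi'\}$ entrywise. For $\beta\in\{\pi,\pi'\}$ put
\[
G_M(\beta)=\big(J_M(\beta)-J_M(\pi^c)\big)/H\in[0,1].
\]

\textbf{Step 1: removing the common part.} Consider the following controller. In mode $0$ it plays $a$ and stays in mode $0$ with probability $\pi^c(a|s)$. It plays $a$ and enters mode $1$ with probability $\beta(a|s)-\pi^c(a|s)$. In mode $1$ it follows $\beta$ and stays in mode $1$.

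Under either kernel, $y_M(\cdot,0)=y_M^{\pi^c}$ and $y_M(\cdot,0)+y_M(\cdot,1)=y_M^\beta$. In particular $x_{\hat P}$ is the empirical occupancy of $\beta$, which lies in $\cx_\kappa$. Set $g(\cdot,0)=(r^\beta-r^{\pi^c})/H$ and $g(\cdot,1)=r^\beta/H$. Then $0\le g\le1/H$ and $y_Mg=G_M(\beta)$. Lemma~\ref{lem:eval} gives
\[
|G_P(\beta)-G_{\hat P}(\beta)|\le2\theta G_{\hat P}(\beta)+1016\Psi.
\]
By optimality, $G_{\hat P}(\pi')\le G_{\hat P}(\pi)$. Therefore
\begin{equation}\label{eq:diff}
\big(J_P(\pi')-J_P(\pi)\big)/H=G_P(\pi')-G_P(\pi)\le4\theta G_{\hat P}(\pi)+2032\Psi.
\end{equation}

\textbf{Step 2: the policies rarely separate.} Take $\beta=\pi$. The controller collects $g$ only from the switch to mode $1$ onward, with discounted total at most $1$ from that time. Thus
\[
G_{\hat P}(\pi)\le\sum_{s,a}y^{\pi^c}_{\hat P}(s)\big(\pi(a|s)-\pi^c(a|s)\big).
\]
We have $y_{\hat P}^{\pi^c}\le\min\{y_{\hat P}^\pi,y_{\hat P}^{\pi'}\}$. A term with $a\ne\pi^*(s)$ is at most $x(s,a)\le\kappa N(s,a)$, so these terms sum to at most $\kappa m^*$. A term with $a=\pi^*(s)$ is at most $y^{\pi'}_{\hat P}(s)g'_s$, so these terms sum to at most $q$. Since also $G_{\hat P}(\pi)\le1$, we get $G_{\hat P}(\pi)\le\tau^*+q$.

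Combining this with \eqref{eq:diff}, Lemma~\ref{lem:trunc} and $m\le m^*$ gives
\[
\rho V^{\pi^*}-J_P(\pi)\lesssim H(\theta\tau^*+\kappa L_\kappa/\theta).
\]
Take $\theta=\min\{1/2,\sqrt{\kappa L_\kappa/\tau^*}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}
Let $u=HCL/N$. We may assume $u\le1$, so that $C\le N$. Let $\pi^{(j)}$ be the partial policy of $x_j$, and put $J_j=J_P(\pi^{(j)})$. The output dominates $\pi^{(\hat\jmath)}$ entrywise, so $\rho V^{\hat\pi}\ge J_{\hat\jmath}$.

Let $k$ be the least nonnegative integer with $2^{k+1}\ge C$. Then $\kappa=\kappa_k$ lies in $[4HC/N,8HC/N]$. Lemma~\ref{lem:counts}(c) and $\iota\le2L$ give
\[
\kappa m\le\kappa m^*\le16H(C-1)+16u.
\]
Hence $\tau^*\le16(\tau+u)$ and $L_\kappa\le5L$. By Lemma~\ref{lem:fixed} and the definition of $\Gamma_k$,
\begin{equation}\label{eq:oracle}
\rho V^{\pi^*}-J_k\lesssim H(\sqrt{\tau u}+u),\qquad\Gamma_k\lesssim H\sqrt u.
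\end{equation}

We claim that $|J_j-\hat J_j|\le\Gamma_j$ for every $j$. This is trivial if $\kappa_jL_{\kappa_j}>1/4$. Otherwise it follows from Lemma~\ref{lem:eval} with $M=\hat P$, $g=r^{\pi^{(j)}}/H$ and $\theta=\sqrt{\kappa_jL_{\kappa_j}}$.

So the score of index $0$ lies in $[J_0,J_0+2\Gamma_0]$, and the score of $j\ge1$ lies in $[J_j-2\Gamma_j,J_j]$. Since $\Gamma_0\le\Gamma_k$, this implies both $J_{\hat\jmath}\ge J_0$ and $J_{\hat\jmath}\ge J_k-4\Gamma_k$. If $C\le2$, then $k=0$ and we use the first inequality. If $C>2$, then $\tau=1$ and we use the second. In both cases \eqref{eq:oracle} completes the proof.\qed

\section{Proofs of Section~\ref{sec:lower}}
We use the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Below, $c>0$ is a sufficiently small universal constant. Within each family, $\rho$ and $r$ are the same for all instances.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
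Let $u=HCL/N$ and $S'=S-2$. There are decision states $1,\dots,S'$ and two absorbing states $+$ and $-$. The reward is $1$ at $+$ and $0$ elsewhere. The initial law puts mass $p/S'$ on each decision state and $1-p$ on $-$. At a decision state, an action either succeeds and leads to $+$, or fails and leads to $-$.

A hidden vector $z$ specifies the best action $z_j$ at state $j$. Its success probability exceeds that of every other action by $\eta$. The comparator plays $z_j$ at $j$ and action $1$ at $\pm$. Then $d_j=p/(HS')$, the values $d_\pm$ do not depend on $z$, and
\begin{equation}\label{eq:lbgap}
\gap(\pi)=\gamma Hp\eta(1-X),\qquad X=\frac1{S'}\sum_j\pi(z_j|j).
\end{equation}
A learner that achieves $\gap\le\gamma Hp\eta/4$ with probability $1-\delta$ must therefore satisfy
\begin{equation}\label{eq:success}
\PP_z(X\ge3/4)\ge1-\delta\qquad\text{for all }z.
\end{equation}

\textbf{Family 1: noisy actions.} Suppose $\tau>0$. Take $p=\tau$, $k=\min\{A,\max\{2,1+\lfloor H(C-1)\rfloor\}\}$ and $z\in[k]^{S'}$. Then $(k-1)\tau\le H(C-1)$ and $L\lesssim S'\log k+\log(1/\delta)$. The best action succeeds with probability $1/2+\eta$ and the others with probability $1/2$, where $\eta\le1/4$.

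Put $\mu(j,a)=d_j/C$ for $a\le k$, and $\mu(\pm,1)=d_\pm/C$. The total mass is $(1+(k-1)\tau/H)/C\le1$, and we add the remainder to $(-,1)$. Thus $\tilde C^{\pi^*}\le C$, and $\mu$ does not depend on $z$.

Let $\PP_0$ use the same $\mu$, with all success probabilities equal to $1/2$. The divergences in Lemma~\ref{lem:test} are at most $I=10N\tau\eta^2/(HC)$. For $\eta=c\min\{1,\sqrt{u/\tau}\}$ we get $I\le10c^2L$, and the lemma rules out \eqref{eq:success}. Hence
\begin{equation}\label{eq:lb1}
\tilde{\mathfrak R}(C)\gtrsim H\min\{\tau,\sqrt{\tau u}\}.
\end{equation}

\textbf{Family 2: unseen states.} This is the missing-mass argument of \citet{raj}. Take $z\in\{1,2\}^{S'}$ and $\eta=1$, so that only the best action succeeds. Let $\mu(s,\pi^*(s))=d_s$, so that $\tilde C^{\pi^*}=1$. Put $I=Np/H$ and assume \eqref{eq:success}.

With probability $(1-p/H)^N\ge e^{-2I}$, no decision state is sampled. On this event the law of the data does not depend on $z$. No policy has $X\ge3/4$ for both $z=(1,\dots,1)$ and $z=(2,\dots,2)$. Hence $2\delta\ge e^{-2I}$.

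Now draw $z$ uniformly. The expected number of sampled decision states is at most $I$. At an unsampled state, $z_j$ is still uniform given the data. Thus $21/32\le\EE X\le1/2+I/(2S')$, so $I\ge5S'/16$.

Together these force $I\gtrsim S+\log(1/\delta)$, which fails for $p=\min\{1,cH(S+\log(1/\delta))/N\}$. Hence
\begin{equation}\label{eq:lb2}
\tilde{\mathfrak R}(C)\gtrsim H\min\{1,H(S+\log(1/\delta))/N\}.
\end{equation}

The claim is that $\tilde{\mathfrak R}(C)\gtrsim H\min\{1,\sqrt{\tau u}+u\}$. If $\tau=1$ or $u\le\tau$, this follows from \eqref{eq:lb1}. Otherwise $C<2$, $L\lesssim S+\log(1/\delta)$ and $\sqrt{\tau u}\le u$, and it follows from \eqref{eq:lb2}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
We have $\mathfrak R(C)\ge\tilde{\mathfrak R}(C)$. For $C\ge2$ we also have $\tau=1$ and $L\ge\frac12S\log\min\{A,HC\}$. So part (a) proves the bound with $\log\min\{A,HC\}$ in place of $\Lambda$. It remains to prove it with $\log(S/\delta)$ in place of $\Lambda$. We attach the slowly exiting states of \citet{azar} to the leaves of a tree.

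Let $k=\min\{\lfloor(S-1)/3\rfloor,A^{\lfloor H\rfloor}\}\ge2$. The assumption $A^H\ge S$ gives $\log k\gtrsim\log S$. Take a tree with at most $A$ children per node and $k$ leaves, all at depth $D=\lceil\log_Ak\rceil\le H$. It can be built with $\sum_{j=0}^D\lceil k/A^j\rceil\le3k$ nodes. Add an absorbing sink, and make any remaining states unreachable.

The process starts at the root. At an internal node, each action moves deterministically to a child, and every child is reached by some action. The reward is $1$ at the leaves and $0$ elsewhere. At a leaf, every action exits to the sink with probability $1/H$ and otherwise stays. The exception is a hidden leaf $z$, whose exit probability is $(1-\eta)/H$, with $\eta\le1/2$.

Let $\mu$ put mass $1/(SC)$ on one pair for each edge and on action $1$ at each leaf. Put the remaining mass on action $1$ at the sink. It is at least $1/(SC)$, since $4k+1\le SC$. An optimal policy that goes to $z$ using these pairs has $C^{\pi^*}\le C$.

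The value of $z$ is $H/(1+\gamma(1-\eta))$, and that of any other leaf is $H/(1+\gamma)$. The difference is at least $H\eta/8$. Let $\omega$ be the law of the leaf reached by the learned policy, which is a known function of that policy. Since $\gamma^D\ge1/4$, we have $\gap\ge H\eta(1-\omega(z))/32$.

Let $\PP_0$ have no exceptional leaf. The divergences in Lemma~\ref{lem:test} are at most $6N\eta^2/(HSC)$. Apply that lemma with $S'=1$ and $\eta=c\min\{1,\sqrt{HSC\log(S/\delta)/N}\}$. For some $z$, we get $\omega(z)<3/4$ with probability greater than $\delta$. Hence $\mathfrak R(C)\ge H\eta/128$.\qed

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:counts}
Let $\delta'\in(0,1)$. Each of the following holds with probability at least $1-\delta'$.
\begin{enumerate}
\item[(a)] For a fixed $\omega\in\Delta(\mcs)$, $\sum_{s\in B}\omega_sN\mu_s\le8\log(2/\delta')$.
\item[(b)] Every $T\subseteq\mcs$ satisfies $N\mu(T)<2n(T)$ or $N\mu(T)\le8(S+\log(1/\delta'))$. In particular, the second inequality holds for $T=B$.
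\item[(c)] If $\tilde C^{\pi^*}\le C$, then $m^*\le2N(1-1/C)+\log(1/\delta')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $T$, the Chernoff bound gives $\PP(n(T)\le N\mu(T)/2)\le e^{-N\mu(T)/8}$. A union bound over the $2^S$ subsets proves (b). For singletons it gives $\EE\exp(N\mu_s\one\{s\in B\}/8)\le2$, so convexity and Markov's inequality prove (a). In (c), $m^*$ is binomial with mean at most $N(1-1/C)$, and $\EE e^{m^*}\le e^{2\EE m^*}$.
\end{proof}

The next lemma bounds an offset empirical process, in the sense of \citet{liang}, on all subsets of pairs at once.

\begin{lemma}\label{lem:offset}
Condition on the counts. For each observed pair fix $t_i\in(0,1]$ and $\alpha_i\ge0$, with $\sum_ie^{-\alpha_i}\le2S$. Let $\iota>0$. With probability at least $1-e^{-\iota}$, for all $f\in[-1,1]^\mcs$,
\[
\sum_i\big(t_in_i|E_i(f)|-t_i^2n_iv_i(f)-7\alpha_i\big)_+\le14(4S+\iota).
\]
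\end{lemma}
\begin{proof}
Fix a set $\mathcal I$ of observed pairs, and put
\[
X(f)=\sum_{i\in\mathcal I}t_in_iE_i(f),\qquad Q(f)=\sum_{i\in\mathcal I}t_i^2n_iv_i(f),\qquad a=4S+\iota+\sum_{i\in\mathcal I}\alpha_i.
\]
The map $X$ is linear and $Q$ is a positive semidefinite quadratic form. So $\|f\|=\max\{\|f\|_\infty,\sqrt{Q(f)/a}\}$ is a norm on $\mathbb R^\mcs$. By comparing volumes, its unit ball contains a $1/2$-net of size at most $5^S$.

If $\|f\|\le1$, then $X(f)$ is a sum of independent centered variables in $[-2,2]$ with total variance at most $a$. Thus $\EE e^{X(f)/2}\le e^{a/4}$, and $\PP(X(f)>5a/2)\le e^{-a}$. The supremum of $X$ over the unit ball is at most twice its maximum over the net. So, except with probability $5^Se^{-a}$,
\[
X(f)\le5a\|f\|\le\max\{5a,5\sqrt{aQ(f)}\}\le Q(f)+7a\qquad\text{for all }f\in[-1,1]^\mcs.
\]
Summed over all sets $\mathcal I$, the failure probabilities total
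\[
5^Se^{-4S-\iota}\prod_i(1+e^{-\alpha_i})\le(5e^{-2})^Se^{-\iota}\le e^{-\iota}.
\]
Given $f$, let $\mathcal I$ consist of the pairs where $t_in_iE_i(f)-t_i^2n_iv_i(f)-7\alpha_i$ is positive. These terms sum to at most $7(4S+\iota)$. Adding the same bound for $-f$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:test}
Let $k\ge2$ and $S'\ge1$. Consider laws $\PP_0$ and $\PP_z$, $z\in[k]^{S'}$, with $\KL(\PP_z\|\PP_0)\le I$ and $\KL(\PP_z\|\PP_{z'})\le I$ for all $z,z'$. Suppose a procedure outputs $\omega_1,\dots,\omega_{S'}\in\Delta([k])$, and let $F_z=\{\sum_j\omega_j(z_j)\ge3S'/4\}$. If $\PP_z(F_z)\ge1-\delta$ for all $z$, then $I\gtrsim S'\log k+\log(1/\delta)$.
\end{lemma}
\begin{proof}
The Bretagnolle--Huber inequality states that $\PP(F^c)+\PP'(F)\ge\frac12e^{-\KL(\PP\|\PP')}$ for every event $F$ \citep[Chapter~2]{tsy}. The events $F_{(1,\dots,1)}$ and $F_{(2,\dots,2)}$ are disjoint. Hence $I\ge\log(1/(4\delta))\ge\max\{\log2,\frac13\log(1/\delta)\}$.

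Next draw $z$ uniformly, independently of data drawn from $\PP_0$. Given the output, the variables $\omega_j(z_j)\in[0,1]$ are independent with mean $1/k$. By convexity, $\EE k^{\omega_j(z_j)}\le2-1/k\le k^{2/3}$. Markov's inequality shows that $F_z$ has probability at most $k^{-S'/12}$.

If the data are drawn from $\PP_z$ instead, $F_z$ has probability at least $7/8$. The divergence of this joint law from the previous one is at most $I$. Data processing gives $I\ge\frac7{96}S'\log k-\log2$. Combining the two bounds on $I$ proves the lemma.
\end{proof}

\end{document}
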